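# A Sharp Threshold for the Noise-Model Variance in Least Squares Sine Fitting, and the Error Law at the Threshold: the Noise-Free Random Phase Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimate of the amplitude $A$ of a sine wave from $N$ samples quantized with step $\Delta$, when $N$ and $R=A/\Delta$ both grow. Sampling is coherent, the phase is uniformly distributed, and there is no noise, offset or overload. The noise model of quantization, corrected by a factor of two for even $N$, is shown to give the right variance for most amplitudes if and only if $R/N\to\infty$. It does so for every amplitude once $\log(R/N)$ exceeds $(\log N)^{2/3}\log\log N$. When $R/N$ has a finite positive limit, the error over a narrow sweep of amplitudes converges to an explicit random series with negative third moment. A Gaussian law is proved just above the threshold for most amplitudes, and for every amplitude when $\log R/\log N\to\infty$. Just below the threshold, and also when $\log R/\log N\to0$, the rescaled variance follows the Cramér–von Mises distribution over the sweep.

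## I. Introduction

The uncertainty of a sine fit is usually computed as if the quantization errors were independent and uniform. In a noise-free record they are all functions of one number, the initial phase. This paper determines when the usual variance is nevertheless correct, and describes the error when it is not.

### A. Sine Fitting and the Noise Model

The least squares (LS) sine fit is a standard step in testing analog-to-digital converters [2]. The noise model [3], [4] predicts an amplitude error that is centered and nearly Gaussian, with variance $\Delta^2/(6N)$.

Carbone and Schoukens [1] analyzed the fit without this model. For fixed $\Delta$ and $N\to\infty$, they showed that the bias persists and the variance vanishes. Their simulations gave variances on both sides of the predicted value. They did not determine which pairs $(N,\Delta)$ make the prediction reliable, or how the error is distributed.

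### B. The State of the Art

Most rigorous results let only one parameter vary. Gray [5] found the spectrum of a quantized sine wave for fixed $\Delta$ and an infinite record. Jiménez, Wang and Wang [6] treated a fixed set of samples as $\Delta\to0$.

Wang and Xu [7] let both parameters vary. For a fixed signal they bounded the error by $O(\sqrt{\Delta/N}+\Delta^{3/2})$ and showed that the second term is sharp. When $N\Delta$ is bounded, this is no better than the trivial bound $O(\Delta)$. Approximate descriptions of the harmonics of a quantized sine wave appear in [8], [9].

Several of our tools come from number theory.

- Replacing the phases of a lattice point remainder by independent angles is an idea of Heath-Brown [10] and Bleher [11].
- Hughes and Rudnick [12] obtained Gaussian limits from a slowly growing number of such phases. We adapt their use of products of conjugates.
- The results for every amplitude rest on Vinogradov's exponential sum estimate [13] and on Habegger's extension [14] of the Pila–Wilkie theorem [15].

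### C. The Main Results

Table I lists the properties proved here. Section II defines the model and the phrase "most amplitudes", and Section III states the theorems. All proofs are in the Appendices.

**Table I. The LS amplitude error under Assumptions 1–3, as $N,R\to\infty$**

| Regime | Variance, relative to the corrected noise model | Limit law |
|---|---|---|
| $R/N\to0$ | tends to 0 for most amplitudes | Brownian in the phase after centering, over a sweep, if $\log R/\log N\to0$ or $1$ |
| $R/N\to c\in(0,\infty)$ | has an unbounded limit distribution over a sweep | explicit and skewed, over a sweep |
| $R/N\to\infty$ | tends to 1 for most amplitudes | Gaussian for most amplitudes, if $\log R/\log N\to1$ |
| $\log(R/N)\ge(\log N)^{2/3}\log\log N$ | tends to 1 for every amplitude | Gaussian for every amplitude, if $\log R/\log N\to\infty$ |

The variance threshold covers all joint limits. The limit laws do not: we prove none when $R=N^\alpha$ with a fixed positive $\alpha\neq1$.

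## II. System Model and a Motivating Example

We use the model of [1].

- **Assumption 1.** The input is $s_n=-A\cos(2\pi\lambda n/N+\varphi)$ for $0\le n<N$, where $N\ge3$ and $\gcd(\lambda,N)=1$.
- **Assumption 2.** The phase $\varphi$ is uniform on $[0,2\pi)$.
- **Assumption 3.** The data are $y_n=\Delta\lfloor s_n/\Delta+1/2\rfloor$, with no noise, offset or overload.

The LS estimator is
$$\hat A=\Big|\frac2N\sum_{n=0}^{N-1}y_ne^{-2\pi i\lambda n/N}\Big|.$$

For even $N$, the samples occur in opposite pairs, and so do their quantization errors. We therefore put
$$M=\begin{cases}N,&N\text{ odd},\\ N/2,&N\text{ even},\end{cases}\qquad R=\frac A\Delta,\qquad \rho=\frac{\pi R}{M}.$$
We use two normalizations of the error:
$$Z=\sqrt{6M}\,\frac{\hat A-A}{\Delta},\qquad W=\sqrt R\,\frac{\hat A-A}{\Delta},\qquad\text{so that}\quad Z=\sqrt{6\pi/\rho}\;W .$$
The *corrected noise model* treats the $M$ distinct errors as independent. It predicts that $Z$ is nearly standard normal. For odd $N$ it is the usual model.

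The symbols $E$ and $\operatorname{Var}$ refer to the phase alone, at a fixed amplitude. To describe typical amplitudes we use a *sweep*, in which $R$ is uniform on
$$[R_0,\;R_0+R_0/\log R_0],\qquad\text{and we put}\quad\rho_0=\pi R_0/M .$$
A limit holds *for most amplitudes* if it holds in probability over the sweep. The symbol $\mathbb E$ averages over all random quantities, including $R$.

As an example, one experiment in [1] uses $N=2000$ and 13 bits, and finds that the usual model underestimates the spread at almost all amplitudes. The parity of $N$ accounts for a factor of two in the variance. Moreover $\rho<13$ throughout that experiment. The results below show that $\rho$, rather than the number of bits alone, decides whether the model applies.

## III. The LS Amplitude Estimator in the Joint Limit

Assumptions 1–3 hold throughout. In statements about sweeps, $N\to\infty$ and $R_0\to\infty$.

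### A. Variance and Mean Square Error

Define
$$v(\rho)=\frac{12}{\pi^3\rho}\sum_{k\ge1}\frac1{k^3}\sum_{|m|<k\rho}\sqrt{1-\frac{m^2}{k^2\rho^2}} .$$
This function is positive and continuous. It satisfies $v(\rho)\to1$ as $\rho\to\infty$, and $v(\rho)\sim12\zeta(3)/(\pi^3\rho)$ as $\rho\to0$. It takes values on both sides of 1: for instance, $v(1/2)\approx1.11$ and $v(1)\approx0.75$.

**Theorem 1 (sharp threshold).** *Let $N,R_0\to\infty$ at arbitrary relative rates.*

*(a) $\operatorname{Var}Z\to1$ for most amplitudes if and only if $R_0/N\to\infty$.*

*(b) $\mathbb E Z^2=(1+o(1))\,v(\rho_0)$.*

With a small additional margin, there are no exceptional amplitudes.

**Theorem 2 (every amplitude).** *If $N$ is large and $\log\rho\ge(\log N)^{2/3}\log\log N$, then*
$$EZ=O(1/\log N),\qquad \operatorname{Var}Z=1+O(1/\log N),$$
*with absolute constants.*

### B. The Error Law at the Threshold

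The estimator depends on $\varphi$ only through $\psi=2M\varphi \bmod 2\pi$. At each amplitude, $W$ is therefore a function of $\psi$. Over a sweep it is a random element of $L^2$ of the circle, whose root mean square norm we write as $\|\cdot\|$.

Let $\omega_q$, for rational $q\ge0$, be independent uniform angles. Put
$$a_{k,m}=\frac{2}{\pi^2k^{3/2}}\Big(1-\frac{m^2}{k^2\rho^2}\Big)_+^{1/4},\qquad S(\omega)=\sum_{d\ge1}\frac{\sin(d\omega-\pi/4)}{d^{3/2}},$$
$$\mathcal W_\rho(\psi)=\sum_{\substack{k\ge1,\ m\in\mathbb Z\\ \gcd(k,m)=1}}a_{k,m}\,S(\omega_{|m|/k}+m\psi).\tag{1}$$
The series converges in mean square. Its terms correspond to the rational slopes $m/k$ of the sine wave, measured in quantization steps per phase increment $\pi/M$. The largest slope is $\rho$.

**Theorem 3 (critical law).** *Suppose that $\rho_0\to\rho\in(0,\infty)$. Over the sweep, $W$ converges in distribution in $L^2$ to $\mathcal W_\rho$. In addition:*

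*(a) $\operatorname{Var}Z$ converges in distribution to $(6\pi/\rho)\operatorname{Var}_\psi\mathcal W_\rho$, which is an unbounded random variable.*

*(b) For uniform $\psi$, the variable $\mathcal W_\rho(\psi)$ is centered and is not Gaussian, since*
$$\mathbb E\,\mathcal W_\rho^3=-\frac{3}{4\sqrt2}\sum_{d,d'\ge1}\frac1{(dd'(d+d'))^{3/2}}\sum_{\gcd(k,m)=1}a_{k,m}^3<0 .$$

It follows that Theorem 2 needs some margin.

**Corollary.** *There is a sequence of pairs $(N,R)$ with $N\to\infty$, $R/N\to\infty$ and $\operatorname{Var}Z\to\infty$.*

### C. The Error Law above the Threshold

Let $d(N,R)$ be the Kolmogorov distance between the standard normal law and the law of $Z$ at the fixed amplitude $R$.

**Theorem 4 (Gaussian law).**

*(a) If $\rho_0\to\infty$ and $\log R_0/\log N\to1$, then $d(N,R)\to0$ and $\operatorname{Var}Z\to1$ for most amplitudes.*

*(b) Along every sequence with $N\to\infty$ and $\log R/\log N\to\infty$, we have $d(N,R)\to0$.*

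By (b), any prescribed accuracy of the Gaussian law is reached with $O(\log N)$ bits when $N$ is large. The initial phase is the only source of randomness in this statement.

### D. The Error Law below the Threshold

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables.

**Theorem 5 (Brownian law).** *Suppose that $\rho_0\to0$ and that $\log R_0/\log N$ tends to 1 or to 0. Then, in distribution in $L^2$ over the sweep,*
$$\frac{M}{\sqrt R}\,\frac{\hat A-E\hat A}{\Delta}\;\Longrightarrow\;\frac2{\sqrt3}\sum_{m\ge1}\frac{\sqrt2\,\xi_m}{\pi m}\cos m\psi .$$
*In particular,*
$$\frac{3M^2}{4A\Delta}\operatorname{Var}\hat A\;\Longrightarrow\;\sum_{m\ge1}\frac{\xi_m^2}{\pi^2m^2}.$$

For $0\le\psi\le\pi$, the cosine series is a Brownian motion at time $\psi/\pi$, minus its time average. The last series has the Cramér–von Mises distribution [16].

## IV. Results and Discussion

### A. Application Examples

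For a full-scale sine wave, a $b$-bit converter and even $N$, we have $\rho=\pi2^b/N$. The record length $\pi2^b$, used in [2] to reach every code, thus corresponds to $\rho=1$. It lies in the regime of Theorem 3 however large $b$ is. The mean square error over a sweep is then asymptotically about $1.5\,\Delta^2/(6N)$. The error law is skewed, and the variance depends strongly on the amplitude.

In the regimes of Theorem 5, the variance has order $A\Delta/N^2$. The 5% and 95% points of its limit law are about $0.037$ and $0.46$. Two laboratories using nearly equal amplitudes can therefore find variances that differ tenfold, with ideal equipment.

### B. Limits of the Analysis

For $R=N^\alpha$ with fixed $\alpha>1$, Theorem 2 settles the variance, but we have not proved a Gaussian law. For fixed $0<\alpha<1$, we have not proved the Brownian law.

All the results are asymptotic, and Theorem 4(b) comes without an explicit rate. Noise, offsets and non-coherent sampling are not treated.

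## V. Conclusions

For noise-free coherent records with random phase, the corrected noise model gives the variance at most amplitudes exactly when $A/(N\Delta)\to\infty$. An extra factor $N^{o(1)}$ in resolution makes it valid at every amplitude. At the threshold, the series (1) takes its place.

## Appendix A. Frequency Domain Approach: the Error as a Trigonometric Sum

We write $f\ll g$ for $|f|\le Cg$, and $e(x)=e^{2\pi ix}$. Positive constants $c,C$ may change from line to line.

The quantization error function is, away from its jumps,
$$\varepsilon(x)=\lfloor x+\tfrac12\rfloor-x=\sum_{k\ge1}\frac{(-1)^k}{\pi k}\sin2\pi kx .$$
Let $\varepsilon_K$ be the sum over $k\le K$. Modulo $\pi$, the sampling phases take each of the values $\theta_j=\varphi+\pi j/M$, $0\le j<M$, equally often. Since $\varepsilon$ is odd, almost surely
$$\frac{\hat A}\Delta=|R+X-iY|,\qquad X-iY=\frac2M\sum_j\varepsilon(R\cos\theta_j)e^{-i\theta_j},$$
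where $X,Y$ are real and $|X-iY|\le1$.

The function $\varepsilon(R\cos\theta)\sin\theta$ has mean zero and variation $O(R)$. Hence its Riemann sum $Y$ is $O(R/M)$. For $R\ge2$ this gives
$$\frac{\hat A-A}{\Delta}=X+O(Y^2/R)=X+O(1/M).\tag{A.1}$$

The function $\cos\theta\,\sin(x\cos\theta)$ has only even harmonics. Its Fourier coefficients are $c_\nu(x)=c_{-\nu}(x)=-(-1)^{\nu/2}J_\nu'(x)$. Therefore
$$X=\sum_{k\ge1}X^{(k)},\qquad X^{(k)}=\frac{2(-1)^k}{\pi k}\sum_{m\in\mathbb Z}c_{2mM}(2\pi kR)\,e^{im\psi}.\tag{A.2}$$
Put $X_K=\sum_{k\le K}X^{(k)}$ and $G(u)=\sqrt{1-u^2}+u\arcsin u$.

**Lemma A.1.** *Let $\nu\ge0$ be even, $x>0$, $u=\nu/x$ and $0<\eta\le1/8$.*

1. *Always, $c_\nu(x)\ll x^{-1/2}$.*
2. *If $u\ge2$, then $c_\nu(x)\ll1/\nu$.*
3. *If $u\ge1-\eta$ and $x\ge\eta^{-3}$, then $c_\nu(x)\ll\eta^{1/4}x^{-1/2}$.*
4. *If $u\le1-\eta$, then*
$$c_\nu(x)=\sqrt{\frac2{\pi x}}\,(1-u^2)^{1/4}\sin\Big(xG(u)-\frac\pi4\Big)+O(\eta^{-C}x^{-1}).$$

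*Proof.* Use
$$J_\nu'(x)=\frac1\pi\int_0^\pi\sin t\,\sin(\nu t-x\sin t)\,dt .$$
The phase has second derivative $x\sin t$. By van der Corput's lemma, the region $2^{-r-1}<\sin t\le2^{-r}$ contributes $O(2^{-r/2}x^{-1/2})$. Summing over $r$ proves 1.

In case 2, the first derivative of the phase is monotone and at least $\nu/2$.

In case 3, the dyadic bounds give $O(\eta^{1/4}x^{-1/2})$ for $t\le4\sqrt\eta$. For larger $t$ the first derivative is at least $\eta x$, which gives $O(1/(\eta x))$.

Part 4 is Debye's formula [17]. It follows by stationary phase at $t=\arccos u$, where $\sin t\ge\sqrt\eta$. ∎

At most $2x/M$ nonzero integers $m$ satisfy $|m|M\le x$. Parts 1 and 2 therefore give
$$\sum_{m\ne0}c_{2mM}(x)^2\ll\frac1M\quad\text{for all }x>0,\qquad EX^{(k)}\ll k^{-3/2}R^{-1/2}.\tag{A.3}$$

Define
$$\Phi_{k,m}=2\pi kR\,G\Big(\frac m{k\rho}\Big)+\pi k,$$
$$T(\psi)=\sum_{k\le K}\ \sum_{|m|\le(1-\eta)k\rho}a_{k,m}\sin\Big(\Phi_{k,m}-\frac\pi4\Big)e^{im\psi}.\tag{A.4}$$
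Note that $\Phi_{k,-m}=\Phi_{k,m}$ and $\Phi_{dk,dm}=d\,\Phi_{k,m}$.

**Lemma A.2.** *For $K\ge2$ and $R\ge\eta^{-3}$,*
$$\|\sqrt R\,X_K-T\|\ll\sqrt\rho\,(\eta^{1/4}+M^{-1/2})\log K+\eta^{-C}\sqrt{(1+\rho)/R}.$$

*Proof.* In (A.2) we have $u=|m|/(k\rho)$. For each $k$, parts 2 and 3 of Lemma A.1 show that the coefficients $c_{2mM}$ with $u>1-\eta$ have square sum $O(\eta^{1/2}/M+M^{-2})$.

Apply part 4 to the remaining $O(1+k\rho)$ coefficients. Their main terms form $T$. Parseval's identity in $m$ and the triangle inequality in $k$ complete the proof. ∎

Call real functions $w_0(\varphi),\dots,w_{M-1}(\varphi)$ *admissible* if they and their derivatives are bounded by a fixed constant and $\sum_jw_j^2=M$. Put
$$L=\frac1{\sqrt M}\sum_jw_j\,\varepsilon(R\cos\theta_j),$$
and define $L_K$ in the same way with $\varepsilon_K$. The choice $w_j=\sqrt2\cos\theta_j$ gives $\sqrt{12}\,L=\sqrt{6M}\,X$.

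**Lemma A.3.**

*(a) For every $R\ge1$, $\ E(L-L_K)^2\ll K^{-1/2}(1+M^{3/2}R^{-1/2})$.*

*(b) Over a sweep, $\ \mathbb E\operatorname{Var}(X-X_K)\ll1/(KM)$.*

*Proof.* (a) Let $\delta(x)$ be the distance from $x$ to $\mathbb Z+\frac12$. We have
$$|\varepsilon-\varepsilon_K|\ll\min\{1,1/(K\delta)\},\qquad \Pr\{\delta(R\cos\varphi)\le t\}\ll\sqrt t .$$
So the diagonal terms of the square contribute $O(K^{-1/2})$.

For $j\ne j'$, the sinusoid $k\cos\theta_j+l\cos\theta_{j'}$ has amplitude at least $\max(|k|,|l|)\sin(\pi/M)\ge2\sqrt{|kl|}/M$. If $w$ and $w'$ are bounded, van der Corput's lemma gives
$$E\big[w(\varphi)\,e(B\cos(\varphi+\beta))\big]\ll B^{-1/2}.\tag{A.5}$$
Each pair $j\neq j'$ therefore contributes
$$\ll\frac1M\sqrt{\frac MR}\sum_{k,l>K}(kl)^{-5/4}\ll(MRK)^{-1/2}.$$
There are fewer than $M^2$ such pairs.

(b) Regard $U_k=R\,(X^{(k)}-EX^{(k)})$ as a function of $z=Re^{i\varphi}\in\mathbb R^2$. The function $RX^{(k)}$ is a combination of terms $\langle z,\mathbf u\rangle\sin(2\pi k\langle z,\mathbf u\rangle)$ with $|\mathbf u|=1$, and $E$ averages over rotations. Hence the Fourier transform of $U_k$ is supported on the circle of radius $k$.

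Choose a nonnegative radial Schwartz function that is at least 1 on the unit disc and has Fourier support in the disc of radius $1/2$. Convolve it with the indicator of the annulus $\mathcal A$ traced by the sweep, and call the result $\chi$. Then $\chi\gg1$ on $\mathcal A$, and $\int\chi\,U_kU_l=0$ for $k\ne l$. By (A.3) and Fatou's lemma,
$$\int_{\mathcal A}\Big(\sum_{k>K}U_k\Big)^2\ll\sum_{k>K}\frac1{k^2M}\int\chi(z)|z|^2dz\ll\frac{|\mathcal A|R_0^2}{KM}.$$
Since $R\asymp R_0$ on $\mathcal A$, this proves (b). ∎

## Appendix B. The Variance at Every Amplitude

We use the following known estimate.

**Exponential sum bound.** *Let $P\ge2$, $F\ge P^{1/4}$ and $\beta\ge1$. Let $f$ be real and smooth on $[P,2P]$, with*
$$\beta^{-r^3}F\le\frac{t^r|f^{(r)}(t)|}{r!}\le\beta^{r^3}F\qquad\text{for all }r\ge1 .$$
*Then on every subinterval of $[P,2P]$, with absolute constants,*
$$\sum_m e(f(m))\ll\beta^CP\exp\Big(-c\,\frac{\log^3P}{\log^2(FP)}\Big).\tag{B.1}$$

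For $F\ge P^4$ this follows from Vinogradov's theorem [13, Thm. 8.25]. For smaller $F$ it follows from van der Corput's derivative tests of orders 2 to 5 [18, Ch. V].

*Proof of Theorem 2.* The bound on $EZ$ follows from (A.1) and (A.3). Take $K=M^3$ and $\eta=(\log M)^{-8}$. Since $R\ge M$, equation (A.1) and Lemmas A.2 and A.3(a) give
$$\|W-T\|\ll\sqrt\rho/\log M .$$
It remains to evaluate $\|T\|^2$.

Apply Parseval's identity to (A.4), and write each product of sines as
$$\tfrac12\cos(\Phi_{k,m}-\Phi_{l,m})-\tfrac12\sin(\Phi_{k,m}+\Phi_{l,m}).$$
Comparing the sum over $m$ with an integral, the cosines with $k=l$ contribute
$$\frac12\sum_{k\le K}\ \sum_{|m|\le(1-\eta)k\rho}a_{k,m}^2=\frac{\rho}{6\pi}\big(1+O(\eta+\rho^{-1}+K^{-1})\big).\tag{B.2}$$

For the other terms take $k\le l$, and let $f(t)=(\Phi_{k,t}\pm\Phi_{l,t})/2\pi$. The minus sign occurs only with $k<l$. Because $G''(u)=(1-u^2)^{-1/2}$,
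$$G(u)=1+\sum_{s\ge1}g_su^{2s},\qquad (2s)^{-3}\le g_s\le(2s)^{-1}.$$
With $u=t/(k\rho)$ we obtain
$$f(t)=\text{const}+kR\sum_{s\ge1}g_su^{2s}\big(1\pm(k/l)^{2s-1}\big).$$

The last factor lies in $[\delta,2s\delta]$, where $\delta=1$ for the plus sign and $\delta=1-k/l$ for the minus sign. Put $F=\delta kR$, so that $F\ge R/2$. All terms of the series are positive. For $\eta\le u\le1-\eta$ it follows that
$$\eta^{3r}F\le\frac{t^rf^{(r)}(t)}{r!}\le F\sum_n\binom nru^n\le\eta^{-2r}F,$$
where the lower bound keeps only the term $s=\lceil r/2\rceil$.

Cover $[2\eta k\rho,(1-\eta)k\rho]$ by dyadic intervals $[P,2P]$ inside $[\eta k\rho,(1-\eta)k\rho]$. Since $P\le2R^3$, we have $F\ge P^{1/4}$. Thus (B.1) applies with $\beta=\eta^{-3}$. Writing $y=\log(k\rho)$, the hypothesis on $\rho$ gives
$$\frac{\log^3P}{\log^2(FP)}\gg\frac{y^3}{(y+\log M)^2}\gg(\log\log M)^3 .$$
The saving in (B.1) therefore exceeds every power of $\log M$. Estimating $m\le2\eta k\rho$ trivially, we see that all partial sums of $e(f(m))$ over $0\le m\le(1-\eta)k\rho$ are $O(\eta k\rho)$.

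The weights $a_{k,m}a_{l,m}$ decrease with $|m|$. By partial summation, these terms total
$$\ll\eta\rho\sum_{k\le l\le K}k^{-1/2}l^{-3/2}\ll\eta\rho\log M .$$
Together with (B.2), this gives $EZ^2=1+O(1/\log M)$. ∎

## Appendix C. Independence of the Phases over a Sweep

In this appendix $\log R_0/\log N\to1$. Put
$$H=\max\{\rho_0,\ 1/\rho_0,\ \log R_0\}=R_0^{o(1)},\qquad K=\lceil H^4\rceil,\qquad\eta=H^{-12}.$$

Let $\omega_{k,m}=\gcd(k,m)\,\omega_{|m|/k}$, with the angles independent of $R$. Expanding $S$ in (1) and pairing $m$ with $-m$ gives
$$\mathcal W_\rho(\psi)=\sum_{k\ge1}\sum_{m\in\mathbb Z}a_{k,m}\sin\Big(\omega_{k,m}-\frac\pi4\Big)e^{im\psi}.\tag{C.1}$$
The sines with $m\ge0$ are centered and orthogonal, with variance $1/2$. Hence, for fixed $\rho$,
$$\mathbb E\|\mathcal W_\rho\|^2=\frac12\sum_{k,m}a_{k,m}^2=\frac{\rho\,v(\rho)}{6\pi}.\tag{C.2}$$
Let $T^*$ be the sum (A.4) with $\omega_{k,m}$ in place of $\Phi_{k,m}$.

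**Lemma C.1.** *With $\rho=\pi R/M$ varying over the sweep,*
$$\mathbb E\|W-T\|^2+\mathbb E\|\mathcal W_\rho-T^*\|^2\ll H^{-3}.\tag{C.3}$$
*For each $p$ there is $c_p>0$ such that, uniformly in $\psi_1,\dots,\psi_p$,*
$$\mathbb E\prod_{s\le p}T(\psi_s)=\mathbb E\prod_{s\le p}T^*(\psi_s)+O(R_0^{-c_p}).\tag{C.4}$$

*Proof.* The first term of (C.3) is bounded using (A.1), (A.3) and Lemmas A.2 and A.3(b). By orthogonality, the second is $O((1+\rho)/K+\eta^{1/2}\rho)$.

In the rest of the proof, constants may depend on $p$. The product in (C.4) expands into at most $H^C$ terms. Each is a bounded multiple of $a(R)e^{i\Theta(R)}$. The weight $a$ includes the cutoffs in (A.4), and it is bounded and nondecreasing. By the homogeneity of $\Phi$,
$$\Theta=\sum_{s\le r}n_s\Phi_{k_s,m_s},\qquad r\le p,$$
where the pairs $(k_s,m_s)$ are coprime, the ratios $q_s=m_s/k_s\ge0$ are distinct, and all integers involved are at most $H^C$ in size.

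If every $n_s$ is zero, the term is the same for $T$ and $T^*$. Otherwise its mean for $T^*$ is zero, and we must bound its mean for $T$.

Put $y=\rho^{-2}$. Since $G(u)-uG'(u)=\sqrt{1-u^2}$, on the support of $a$ we have
$$\Theta'(R)=2\pi\sum_sn_s\sqrt{k_s^2-m_s^2y},\qquad|\Theta''(R)|\le H^C/R_0 .$$
Consider the product over all choices of signs,
$$Q(y)=\prod_\pm\Big(\sum_s\pm n_s\sqrt{k_s^2-m_s^2y}\Big).$$
It is a polynomial with integer coefficients and degree at most $D=2^p$. The functions $\sqrt{1-q_s^2y}$ are linearly independent, by a Vandermonde determinant in their Taylor coefficients. So $Q\ne0$.

Let $\tau=R_0^{-1/(4D)}$. Remove the values of $R$ for which $y$ is within $\tau$ of a complex zero of $Q$. They form at most $D$ intervals, of total length $O(\tau H^2R_0)$.

Elsewhere $|Q|\ge\tau^D$, while every factor of $Q$ is at most $H^C$. Hence $|\Theta'|\ge R_0^{-1/4}H^{-C}$ there. Integration by parts bounds the remaining integral of $ae^{i\Theta}$ by $H^CR_0^{1/2}$. The sweep has length at least $R_0/H$, and $H=R_0^{o(1)}$, so (C.4) follows. ∎

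**Transfer of limit laws.** Condition on $R$, and group the terms of $T^*$ by $q=|m|/k$. The groups are independent and centered. The group with reduced denominator $k_q$ is bounded by $Ck_q^{-3/2}$, uniformly in $\psi$. Also,
$$\sum_{0\le q<\rho}k_q^{-3}\ll1+\rho,\qquad\sum_{0<q<\rho}k_q^{-3}\ll\rho^2\quad(\rho\le1).\tag{C.5}$$
By Hoeffding's inequality, the normalized values and Fourier coefficients of $T^*$ used below are uniformly sub-Gaussian. When they converge in law, their moments converge too and determine the limit. By (C.4), the same limit then holds for $T$.

Write $[T]_m$ for the $m$th Fourier coefficient. Since $a_{k,m}=0$ unless $k>|m|/\rho$, we have $\sum_ka_{k,m}^2\ll\rho^2/m^2$. By (C.4),
$$\mathbb E\sum_{|m|>m_0}|[T]_m|^2\ll\rho_0^2/m_0+o(\rho_0^2).\tag{C.6}$$

*Proof of Theorem 3.* The series (C.1) is mean square continuous in $\rho$. So any finite set of Fourier coefficients of $T^*$, and hence of $T$, converges in law to that of $\mathcal W_\rho$. The bounds (C.6) and (C.3) upgrade this to convergence of $W$ in $L^2$. The variance is a continuous functional on $L^2$, which gives the convergence in (a).

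To prove unboundedness, take a finite set $\mathcal Q$ of positive rationals. Let $\mathcal W_{\mathcal Q}$ be the part of (C.1) with $|m|/k\in\mathcal Q$. Given $(\omega_q)_{q\in\mathcal Q}$, the conditional mean of $\operatorname{Var}_\psi\mathcal W_\rho$ is at least $\|\mathcal W_{\mathcal Q}\|^2$. This last quantity is continuous in the angles. At zero angles it increases, as $\mathcal Q$ grows, to
$$\sum_{m\ge1}\Big(\sum_ka_{k,m}\Big)^2\gg\sum_{m\ge\rho}\frac\rho m=\infty .$$
So the variance is not essentially bounded.

For (b), condition on $\psi$. The groups in (1) with different $|m|/k$ are independent and centered, so their third moments add. The series converges in $L^3$ by (C.5). For $m\ne0$ and uniform $\psi$, the angles $\omega+m\psi$ and $\omega-m\psi$ are independent and uniform. Therefore
$$\mathbb E\,\mathcal W_\rho^3=\mathbb E S^3\sum_{\gcd(k,m)=1}a_{k,m}^3 .$$
Finally, $S(\omega)=\sum_dd^{-3/2}\cos(d\omega-3\pi/4)$ gives
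$$\mathbb ES^3=\frac34\cos\frac{3\pi}4\sum_{d,d'}(dd'(d+d'))^{-3/2}.\qquad∎$$

*Proof of Theorem 4(a).* Let $\Gamma(t)=\sum a_{k,m}^2\cos mt$, summed over the range of (A.4). Given $R$,
$$\operatorname{Cov}\big(T^*(\psi),T^*(\psi')\big)=\tfrac12\Gamma(\psi-\psi')+\tfrac12\Gamma(\psi+\psi')+O(1).$$
By (B.2), $\Gamma(0)\sim\rho/(3\pi)$. By partial summation, $\Gamma(t)\ll1/|\sin(t/2)|$.

After multiplication by $\sqrt{6\pi/\rho_0}$, each independent group is $O(\rho_0^{-1/2})$. Lindeberg's theorem then shows that, for almost every $(\psi,\psi')$, the normalized pair $(T^*(\psi),T^*(\psi'))$ tends to two independent standard normal variables.

Now let $\psi,\psi'$ be independent and uniform. The same limit holds for $T$, with convergence of all moments. By (C.3) it also holds in law for $(Z(\psi),Z(\psi'))$. For bounded continuous $h$, expanding the square gives
$$\mathbb E\big(Eh(Z)-\mathbb Eh(\xi_1)\big)^2\to0 .$$
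Thus the law of $Z$ at fixed amplitude converges weakly in probability to the normal law. Since that law is continuous, $d(N,R)\to0$ in probability.

The same expansion, with $T$ and $h(x)=x^2$, gives $6\pi\|T\|^2/\rho_0\to1$ in probability. By (C.3), $EZ^2\to1$ in probability. Also $EZ\to0$ by (A.1) and (A.3). ∎

*Proof of Theorem 5 when $\log R_0/\log N\to1$.* The coefficients $[T^*]_m/\rho_0$, $m\ge1$, are uncorrelated. They are sums of independent groups of size $O(\rho_0^{1/2})$, because $k_q>1/\rho$ when $0<q<\rho$. By (C.3) and a Riemann sum, their variances tend to
$$\lim_{\rho\to0}\frac1{2\rho^2}\sum_ka_{k,m}^2=\frac2{\pi^4m^2}\int_0^1u\sqrt{1-u^2}\,du=\frac2{3\pi^4m^2}.$$
By Lindeberg's theorem they converge to independent normal variables. The same then holds for $T$.

By (C.6) and (C.3), $(W-EW)/\rho$ converges in distribution in $L^2$ to the corresponding cosine series. The quantity in Theorem 5 is $\pi(W-EW)/\rho$, which gives the stated constants. ∎

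## Appendix D. Amplitude Domain Approach: Very Long Records

*Proof of Theorem 5 when $\log R_0/\log N\to0$.* Let $\kappa$ run over the transition levels $\frac12,\frac32,\dots$ below $R$, and put $t_\kappa=\arccos(\kappa/R)$. Integrate the Fourier coefficients of $\lfloor R\cos\theta+\frac12\rfloor\cos\theta$ by parts. For $m\ge1$, the jumps give the main term in
$$\frac M{\sqrt R}[X]_m=\frac2{\pi m\sqrt R}\sum_\kappa\frac\kappa R\sin(2mMt_\kappa)+O\Big(\frac{\sqrt R}{m^2M}\Big).\tag{D.1}$$

We claim that, in any fixed moment of these sums, the angles $2Mt_\kappa$ may be replaced by independent uniform angles. There are $R_0^{O(1)}$ terms, each with a weight of bounded variation. It therefore suffices to show that
$$\int_I\exp\Big(i\nu\sum_{s\le r}n_st_{\kappa_s}\Big)dR\ll_BR_0^{-B}\qquad\text{for every }B.\tag{D.2}$$
Here $\nu\ge M$, the levels $\kappa_s$ are distinct, the $n_s$ are bounded nonzero integers, and $I$ is any subinterval of the sweep lying above all the $\kappa_s$.

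The derivative of the phase is $\nu h(R)/R$, where
$$h=\sum_s\frac{2n_s\kappa_s}{\sqrt{y-4\kappa_s^2}},\qquad y=4R^2 .$$
Take the product over all signs, as in Lemma C.1, and clear denominators. The result is an integer polynomial in $y$ of bounded degree. It is nonzero, because each factor is unbounded as $R$ decreases to $\max_s\kappa_s$.

Remove the values of $R$ for which $y$ is within $\tau$ of a zero or of some $4\kappa_s^2$. This removes length $O(\tau)$. On the rest, $|h|\ge(\tau/R_0)^C$ and $|h|+|h'|\le(R_0/\tau)^C$. Integration by parts bounds the left side of (D.2) by
$$O\big(\tau+\nu^{-1}(R_0/\tau)^C\big).$$
Take $\tau=R_0^{-B}$. Since $M$ exceeds every fixed power of $R_0$, this proves (D.2).

With independent angles, the main terms of (D.1) are uncorrelated for different $m$. They are sums of independent variables of size $O(R^{-1/2})$, and their variances tend to $2/(3\pi^2m^2)$. They therefore converge, with all moments, to independent normal variables.

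The bound (D.2) is uniform in $\nu\ge M$. So the mean square of (D.1) is $O(m^{-2})$ uniformly in $m$, which gives convergence in distribution in $L^2$. After scaling, the remainder in (A.1) is $O(R^{-1/2})$. ∎

## Appendix E. Small Sums of Roots of Unity and the Gaussian Law

We need the following case of [14, Thm. 6]. Distances are in the maximum norm.

**Habegger's theorem.** *Let $V\subset[0,1]^p$ be the zero set in the cube of a real analytic function on $\mathbb R^p$, and let $\epsilon>0$. There are $C\ge1$ and $\vartheta\in(0,1]$ with the following property. For every $\mu\ge1/\vartheta$ and $M\ge1$ there are at most $CM^\epsilon$ sets $D\subset V$, each a connected open subset of the nonsingular locus of a real algebraic set. Every $x\in V$ at distance less than $C^{-1}M^{-\mu}$ from a rational point of height at most $M$ lies within $M^{-\vartheta\mu}$ of one of these sets.*

Fix nonzero integers $k_1,\dots,k_p$. For $\mathbf j\in\{0,\dots,M-1\}^p$ put
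$$\Sigma(\mathbf j)=\sum_sk_se^{i\pi j_s/M}.$$
Call $\mathbf j$ *paired* if the indices split into pairs $\{s,t\}$ with $j_s=j_t$ and $k_s=-k_t$.

**Lemma E.1.** *There is $\Lambda$ such that only $O(M^{p/2-1/4})$ unpaired tuples satisfy $|\Sigma(\mathbf j)|<M^{-\Lambda}$. Both $\Lambda$ and the implied constant depend only on $k_1,\dots,k_p$.*

*Proof.* Let $V=\{x\in[0,1]^p:\sum_sk_se^{i\pi x_s}=0\}$. If $V$ is empty, then $|\Sigma|$ is bounded below and the claim is clear.

Otherwise apply Habegger's theorem with $\epsilon=1/4$ and $\mu=2/\vartheta$. By the Łojasiewicz inequality, the distance from $\mathbf j/M$ to $V$ is $O(|\Sigma(\mathbf j)|^c)$. For large $\Lambda$, every tuple in question thus has $\mathbf j/M$ within $2M^{-2}$ of one of $O(M^{1/4})$ sets $D$.

Fix $D$, and call $s,t$ equivalent if $x_s-x_t$ is constant on $D$. We claim that the sum of $k_se^{i\pi x_s}$ over each equivalence class vanishes on $D$. This is clear if $D$ is a point.

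Otherwise $D$ is a connected analytic manifold. It contains an algebraic arc along which all the nonconstant differences remain nonconstant. On this arc the $x_s$ are algebraic functions of one parameter. The claim then follows from a classical fact: exponentials $e^{f_s}$ of algebraic functions with nonconstant differences are linearly independent.

To verify that fact, take a shortest relation with algebraic functions as coefficients, divide by its first term, and differentiate. Minimality forces some $e^{f_s-f_1}$ with $s\neq1$ to be algebraic. This is impossible, since $f_s-f_1$ has a pole on its compact Riemann surface.

By the claim, each class has at least two elements. If there are $r$ classes, then $O(M^r)$ tuples lie near $D$. When $r\le(p-1)/2$, this is small enough.

Otherwise every class is a pair $\{s,t\}$ with $k_se^{i\pi x_s}=-k_te^{i\pi x_t}$. There are two cases.

- Some pair has $k_s=k_t$. Then $\{x_s,x_t\}=\{0,1\}$ on $D$, and only $O(M^{p/2-1})$ tuples lie near $D$.
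- Every pair has $k_s=-k_t$. Then $x_s=x_t$ on $D$. For $M>4$ this forces $j_s=j_t$, so the tuple is paired.

Summing over the sets $D$ proves the lemma. ∎

*Proof of Theorem 4(b).* We prove more generally that $\sqrt{12}\,L$ is asymptotically standard normal for all admissible weights.

Fix $K$, and write $\varepsilon_K(x)=\sum_{0<|k|\le K}b_ke(kx)$. Put $\sigma_K^2=\sum|b_k|^2$, which tends to $1/12$ as $K\to\infty$. Then
$$EL_K^p=M^{-p/2}\sum_{k_1,\dots,k_p}b_{k_1}\cdots b_{k_p}\sum_{\mathbf j}E\Big[w_{j_1}\cdots w_{j_p}\;e\big(R\operatorname{Re}(e^{i\varphi}\Sigma(\mathbf j))\big)\Big].$$
There are finitely many choices of $k_1,\dots,k_p$, so one $\Lambda$ serves for all of them. We split the tuples into three sets.

- By (A.5), tuples with $|\Sigma|\ge M^{-\Lambda}$ contribute $O(M^{(p+\Lambda)/2}R^{-1/2})$. This tends to zero because $\log R/\log M\to\infty$.
- By Lemma E.1, the other unpaired tuples contribute $O(M^{-1/4})$.
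- Paired tuples have $\Sigma=0$. Since $\sum_jw_j^2=M$, each pairing contributes exactly $\sigma_K^p$. Tuples belonging to more than one pairing cause an error $O(1/M)$.

The moments of $L_K$ therefore tend to those of a centered normal variable with variance $\sigma_K^2$. By Lemma A.3(a), $E(L-L_K)^2\ll K^{-1/2}$ once $R\ge M^3$. Letting $K\to\infty$ proves the claim for $L$, and (A.1) gives it for $Z$. ∎

## Appendix F. Derivation of Theorem 1 and of the Corollary

*Proof of Theorem 1.* Every sequence has a subsequence of one of the four types below. It suffices to treat each type.

1. **$\rho_0\to\infty$, with $\log\rho_0/\log N$ bounded below by a positive constant.** Theorem 2 gives $\operatorname{Var}Z\to1$ and $EZ^2\to1$ uniformly over the sweep.

2. **$\rho_0\to\infty$, with $\log\rho_0=o(\log N)$.** Theorem 4(a) gives $\operatorname{Var}Z\to1$ for most amplitudes. Part (b) follows from (C.2)–(C.4).

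3. **$\rho_0\to\rho\in(0,\infty)$.** By Theorem 3(a), the limit law of $\operatorname{Var}Z$ is not concentrated at 1. Part (b) again follows from (C.2)–(C.4).

4. **$\rho_0\to0$.** For fixed $K$, part 2 of Lemma A.1 eventually gives $\operatorname{Var}X_K\ll_KM^{-2}$. With Lemma A.3(b) and (A.1), we get $\limsup\mathbb E\operatorname{Var}Z\ll1/K$. Hence $\mathbb E\operatorname{Var}Z\to0$. For the bias, part 4 of Lemma A.1 with $\nu=0$ gives
$$EW=\frac2{\pi^2}S(2\pi R+\pi)+o(1).$$
Its mean square over the sweep tends to $2\zeta(3)/\pi^4$. Therefore $\mathbb EZ^2\sim12\zeta(3)/(\pi^3\rho_0)\sim v(\rho_0)$. ∎

*Proof of the Corollary.* Apply Theorem 3(a) with $\rho=n$, for $n=1,2,\dots$. For each $n$ and all large $N$, some amplitude in the sweep with $\rho_0=n$ has $\operatorname{Var}Z>n$. Choose one such pair with $N\ge n$ for each $n$. ∎
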